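# Sharp bounds on the number of elliptic solves for the linear-quadratic optimal control problem with stochastic wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many elliptic solves are needed to compute one sample path of the optimal control of a stochastic wave equation with affine noise. The domain is smooth, of dimension $d\le 3$, and the terminal weight is positive. Operations other than solves are not counted. Under the regularity assumptions of Chaudhary (2025), the best worst-case root-mean-square error of methods that work in the span of the data and of $q$ solves has exact order $q^{-3}$, $q^{-9/4}$, $q^{-5/3}$ for $d=1,2,3$.

We then consider the exact evaluation of $\ell$ gradient steps for the finite element midpoint scheme with $N$ time steps and deterministic data, by algorithms that use the discrete Laplacian as a black box. For additive noise, fine meshes and generic inputs, the optimal number of solves is $\ell N(N+1)+N-1$. For a constant multiplicative coefficient we give an exact algorithm with $2\ell N^2$ solves. For a generic smooth space-dependent coefficient, one gradient step can require $2^N-2$ solves on sufficiently fine meshes.

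## 1. Introduction

Fix a bounded domain $D\subset\mathbb R^d$, $1\le d\le3$, with $C^\infty$ boundary, and numbers $T,\alpha,\beta>0$. Let $W$ be a real Wiener process with completed filtration $\mathbb F=\{\mathcal F_t\}$, and write $\|\cdot\|$ for the norm of $L^2(D)$. The **SLQ** problem is to find the $\mathbb F$-adapted control $U^*$ that minimizes

$$
J(U)=\frac12\,\mathbb E\Big[\int_0^T\big(\|X(t)-\widetilde X(t)\|^2+\alpha\|U(t)\|^2\big)\,dt+\beta\|X(T)-\widetilde X(T)\|^2\Big],\tag{1.1}
$$

where $\widetilde X$ is a deterministic target and

$$
dX_t=(\Delta X+U)\,dt+(\sigma+\gamma X)\,dW,\qquad X|_{\partial D}=0,\qquad (X,X_t)(0)=(X_{1,0},X_{2,0}).\tag{1.2}
$$

Here $X_t=\partial_tX$. The coefficient $\gamma$ is a real constant, except in Section 5.3.

Chaudhary [1] discretizes this problem by linear finite elements and the midpoint rule with step $\tau=T/N$, and applies $\ell$ steps of gradient descent. His Theorem 5.3 bounds the mean-square error by $C(\tau+h^2+(1-\alpha/\kappa)^\ell)$, where $1/\kappa$ is the step length. For $\gamma=0$ he evaluates the conditional expectations in the gradient exactly, by means of *artificial iterates*.

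These iterates need a forward and a backward sweep for each conditioning time. One sample path therefore takes about $\ell N^2$ elliptic solves, which is of order $\varepsilon^{-4}\log(1/\varepsilon)$ for a guaranteed error $\varepsilon$. We determine how far this number can be lowered, and how far the restriction $\gamma=0$ can be relaxed.

### 1.1. Previous works

Dunst and Prohl [6] approximate the conditional expectations by regression. Exact formulas were given by Chaudhary, Merle, Prohl and Wang [2] for boundary control, and by Prohl and Wang [12, Section 3.4.1] for the heat equation. The introduction of [12] describes that method as confined to additive noise, and [1, Remark 5.2] returns to regression when $\gamma\neq0$. The monograph [12] also analyzes feedback schemes, which store discrete Riccati operators. We know of no earlier lower bound on the number of solves in these problems.

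Lower bounds on the number of matrix–vector products go back to Nemirovski and Yudin [9]. From that theory we take the two usual models, span methods and black-box algorithms. Chewi et al. [3] and Dereziński, Epperly and Meyer [5] derive lower bounds for randomized algorithms from polynomial inapproximability. They treat a linear system, a trace or one vector $f(A)b$, for specially constructed matrices. Here the operator is a prescribed Laplacian, shifted solves are allowed, and the output is a whole adapted path.

Several ingredients below are classical: rational Krylov spaces [13], the alternation argument of de la Vallée Poussin [4], Chebyshev expansions of propagators [15], and the degree count of realization theory [7]. Section 5.3 was suggested by Nisan's lower bound for the noncommutative palindrome polynomial [10], although the proof is different.

### 1.2. Contributions of this paper

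1. **The optimal rate per solve.** For the data class of [1], span methods with $q$ solves have optimal worst-case control error of exact order
$$q^{-\min\{3,\,(d+7)/(2d)\}}$$
(Theorem 4.2). So $\varepsilon^{-1/3}$, $\varepsilon^{-4/9}$, $\varepsilon^{-3/5}$ solves are necessary and sufficient for $d=1,2,3$. The lower bound allows any time discretization, sampling rule and optimization method within this model. The upper bound counts solves only, not total arithmetic work.

2. **Optimality of artificial iterates.** For $\gamma=0$, fine meshes and almost every input, the least number of black-box solves that gives the $\ell$-th iterate exactly is $\ell N(N+1)+N-1$ (Theorem 5.3). The algorithm of [1] is thus optimal for this task up to a constant factor.

3. **Exact iterates for multiplicative noise.** If $\sigma$ is deterministic, the restriction $\gamma=0$ can be removed at the price of $2\ell N^2$ solves (Proposition 5.2). On fine meshes this is optimal within a factor two, for all but finitely many $\gamma$.

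4. **An exponential barrier.** For a generic smooth function $\gamma(x)$, one exact gradient step can need $2^N-2$ black-box solves on sufficiently fine meshes. This is sharp up to a constant factor (Theorem 5.4).

The exponent in (1) has a simple source. Because of the terminal cost, the control reacts to noise arriving at time $t$ through the operator $\cos(2(T-t)\sqrt{-\Delta})$. At frequency $\mu$, applying this operator takes about $\mu$ solves. The spectrum has room for $\mu^{d-1}$ orthogonal wave packets, and we show that they cannot share this work.

## 2. Preliminary results and the cost model

### 2.1. Notations and assumptions on data

Let $A=-\Delta$ with Dirichlet conditions, and let $\Lambda=A^{1/2}$. Choose a real orthonormal basis with $\Lambda\varphi_k=\lambda_k\varphi_k$. We call the $\lambda_k$ *frequencies*. Put $\dot H^s=D(\Lambda^s)$ and

$$
\|U\|_{\mathbb U}^2=\mathbb E\int_0^T\|U(t)\|^2dt,\qquad \nu=dt+\beta\delta_T\ \text{ on }[0,T].
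$$

In Sections 2–4, constants $c,C>0$ depend only on $D,T,\alpha,\beta,\gamma$. We use the unit ball of the data class in [1, Assumption (A)].

**Assumption (A).** The coefficient $\sigma$ is adapted, and

$$
\|X_{1,0}\|_{\dot H^3}^2+\|X_{2,0}\|_{\dot H^2}^2+\|\widetilde X\|^2_{C_t\dot H^2\cap C^{1/2}_t\dot H^1}+\mathbb E\|\sigma\|^2_{L^2_t\dot H^2\cap C^{1/2}_t\dot H^1}\le1 .
$$

We need two published results. The first is Weyl's law with sharp remainder for smooth domains [11, 14]: for some $c_D>0$,

$$
\#\{k:\lambda_k\le\mu\}=c_D\,\mu^d+O(\mu^{d-1}).\tag{2.1}
$$

The second is the large sieve inequality [8] in dual form. If the angles $\vartheta_m$ are $\eta$-separated modulo $2\pi$, then

$$
\sum_{k=0}^{K-1}\Big|\sum_m a_me^{\mathrm ik\vartheta_m}\Big|^2\le\Big(K+\frac{2\pi}\eta\Big)\sum_m|a_m|^2 .\tag{2.2}
$$

### 2.2. Span methods

**Definition 2.1.** Let $V_0$ be the smallest closed subspace of $L^2(D;\mathbb C)$ that contains $X_{1,0}$, $X_{2,0}$, all $\widetilde X(t)$ and, almost surely, all $\sigma(t)$. A *solve* enlarges a subspace $V$ to $V+\mathbb Cy$, where

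- either $y\in D(A)$ and $(A-z)y\in V$ for some $z\in\mathbb C$,
- or $y=Av$ for some $v\in V\cap D(A)$.

A measurable process $\widehat U$ is *$q$-computable* if almost every path of it lies in a subspace obtained from $V_0$ by at most $q$ solves. We set

$$
E(q)=\sup_{\text{data satisfying (A)}}\ \ \inf_{\widehat U\ q\text{-computable}}\|U^*-\widehat U\|_{\mathbb U}.
$$

**Remark 2.1 (Scope of the model).** Shifts, right-hand sides and coefficients may depend on the data, on the whole Brownian path and on additional randomness. Linear combinations are free, and an eigenfunction costs one solve. The model contains the algorithm of [1] before space discretization. It also contains higher-order Runge–Kutta stepping, Monte Carlo averages of sweeps, rational Krylov methods and spectral Galerkin methods.

### 2.3. The optimal control at high frequencies

Let $X^f$ solve (1.2) with $U=0$ and $\gamma=0$. Define

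$$
\alpha U^0(t)=\int_{[t,T]}\Lambda^{-1}\sin((s-t)\Lambda)\,\big(\widetilde X(s)-\mathbb E[X^f(s)\mid\mathcal F_t]\big)\,\nu(ds).\tag{2.3}
$$

A subscript $k$ denotes the coefficient along $\varphi_k$. Put

$$
\varrho_k^2=\lambda_k^2(X_{1,0})_k^2+(X_{2,0})_k^2+\mathbb E\int_0^T\sigma_k^2\,dt+\int\widetilde X_k^2\,d\nu .
$$

Assumption (A) gives $\sum_k\lambda_k^4\varrho_k^2\le C$.

**Lemma 2.1.** *If $\lambda_k\ge\max\{1,2|\gamma|\sqrt T\}$, then in $L^2(\Omega\times(0,T))$,*

$$
\|U_k^*\|\le C\lambda_k^{-1}\varrho_k,\qquad \|U_k^*-U_k^0\|\le C\lambda_k^{-3}\varrho_k .
$$

*Proof.* The modes decouple because $\gamma$ is constant, so we fix one and drop the index. Set $|x|_*^2=\sup_t\mathbb E\,x(t)^2$, $B(x,y)=\mathbb E\int xy\,d\nu$, and

$$
\mathcal Lu(t)=\int_0^t\frac{\sin\lambda(t-s)}\lambda u(s)\,ds,\qquad \mathcal Nx(t)=\gamma\int_0^t\frac{\sin\lambda(t-s)}\lambda x(s)\,dW(s).
$$

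Then $|\mathcal Lu|_*\le\sqrt T\lambda^{-1}\|u\|$, $|\mathcal Nx|_*\le|\gamma|\sqrt T\lambda^{-1}|x|_*$ and $|X^f|_*\le C\varrho/\lambda$. Hence $\mathcal S=(I-\mathcal N)^{-1}$ has norm at most 2.

The optimal state is $X^*=\mathcal S(X^f+\mathcal LU^*)$. For every adapted $v$,

$$
\alpha\langle U^*,v\rangle=-B(X^*-\widetilde X,\mathcal{SL}v),\qquad \alpha\langle U^0,v\rangle=-B(X^f-\widetilde X,\mathcal Lv).
$$

Take $v=U^*$ and discard the nonpositive term $-B(\mathcal{SL}U^*,\mathcal{SL}U^*)$. This gives $\|U^*\|\le C\varrho/\lambda$. Consequently

$$|X^*-X^f|_*=|\mathcal{NS}X^f+\mathcal{SL}U^*|_*\le C\varrho/\lambda^2.$$

Since $\widetilde X$ is deterministic, $B(\widetilde X,\mathcal Nx)=0$. Subtracting the two identities, we find

$$
\alpha\langle U^*-U^0,v\rangle=-B(X^*-X^f,\mathcal{SL}v)-B(X^f,\mathcal{NSL}v).
$$

Both terms are bounded by $C\varrho\lambda^{-3}\|v\|$. ∎

## 3. Lower bound for span methods

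### 3.1. Orthogonal wave packets

By (2.1) we can fix $L\ge\max\{1,1/T\}$ with the following property. For every large integer $M$ and $\mu=ML$, each of the windows

$$
\big(\mu+mL,\ \mu+(m+1)L\big),\qquad 0\le m<M,\tag{3.1}
$$

contains at least $\mu^{d-1}$ frequencies, counted with multiplicity. Indeed, the count is at least $(c_D\,d\,L-C)\mu^{d-1}$, with $C$ independent of $L$.

Let $r\le\mu^{d-1}$. For each $m$, pick distinct basis functions $\varphi_{1,m},\dots,\varphi_{r,m}$ whose frequencies $\lambda_{j,m}$ lie in the $m$-th window. Define

$$
e_j=M^{-1/2}\sum_{m=0}^{M-1}\varphi_{j,m},\qquad K=\lfloor M/48\rfloor .
$$

Let $\Pi$ be the orthogonal projection onto the span $H$ of all $\varphi_{j,m}$. For a subspace $V\subset H$, write $\mathcal P_kV=V+AV+\dots+A^kV$.

The next proposition says that propagating $r$ packets takes at least $crM$ solves.

**Proposition 3.1.** *Let $M$ be large, and let $V$ arise from $V_0=\operatorname{span}\{e_1,\dots,e_r\}$ by at most $q$ solves. Let*

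$$
g_j(\lambda)=a_j(\lambda)\cos(\theta_j\lambda+\phi_j),\qquad \tfrac12\le a_j\le1\ \text{ on }[\mu,2\mu],\qquad \tfrac1{2L}\le\theta_j\le\tfrac1L .
$$

*Then for every $\mathcal I\subset\{1,\dots,r\}$ and all $v_j\in\mathcal P_K\Pi V$,*

$$
\sum_{j\in\mathcal I}\|g_j(\Lambda)e_j-v_j\|^2\ \ge\ \frac{|\mathcal I|}{512}-\frac{28\,q}{K}.
$$

*Proof.* The projection $\Pi$ commutes with $A$, so it maps solves to solves. We may therefore assume $V\subset H$. Introduce a unitary operator and an enlarged space:

$$
Z=(A-\mathrm i\mu^2)(A+\mathrm i\mu^2)^{-1},\qquad \mathcal K(V)=(A+\mathrm i\mu^2)^{-K}\mathcal P_{2K}V .
$$

Then $Z^kv_j\in\mathcal K(V)$ for $0\le k<K$. Put $f_{jk}=Z^kg_j(\Lambda)e_j$.

**Step 1. Each solve adds at most one dimension to $\mathcal K(V)$.** If $(A-z)y\in V$, then $p(A)y\in p(z)y+\mathcal P_{2K}V$ for every polynomial $p$ of degree at most $2K$. If $y=Av$, the only new direction is $A^{2K}y$. Hence the orthogonal projection $P$ onto $\mathcal K(V)\ominus\mathcal K(V_0)$ has rank at most $q$.

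**Step 2. We have $\operatorname{dist}(f_{jk},\mathcal K(V_0))^2\ge1/512$.** The packets lie in mutually orthogonal invariant subspaces, so only $\mathcal K(\mathbb Ce_j)$ matters. Multiply by $Z^{-k}$ and take real parts. The squared distance is then at least the infimum, over $\deg p\le 2K$, of

$$
\frac1M\sum_m\big|g_j(\lambda_{j,m})-f(\lambda_{j,m}^2)\big|^2,\qquad f(x)=\operatorname{Re}\frac{p(x)}{(x-\mathrm i\mu^2)^k(x+\mathrm i\mu^2)^{K-k}} .
$$

The function $(x^2+\mu^4)^Kf(x)$ is a real polynomial of degree at most $3K$. So $f$ changes sign at most $M/16$ times.

For large $M$, the function $\cos(\theta_j\lambda+\phi_j)$ has at least $M/8+1$ extrema in $[\mu,2\mu]$. They are at least $\pi L$ apart, and each is within $L$ of a node $\lambda_{j,m}$. At these nodes $g_j$ alternates in sign, and $|g_j|\ge\frac12\cos1>\frac14$.

Thus at least $M/16$ consecutive pairs of these nodes contain a node where $f$ does not have the strict sign of $g_j$. This gives at least $M/32$ nodes with error at least $1/4$, which proves the claim.

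**Step 3. We have $\sum_{j,k}|\langle f_{jk},w\rangle|^2\le28\|w\|^2$ for $w\in H$.** At frequency $\lambda$, the operator $Z$ acts as $e^{\mathrm i\vartheta(\lambda)}$ with $\vartheta(\lambda)=-2\arctan(\mu^2/\lambda^2)$. On $[\mu,2\mu]$ we have $\vartheta\in[-\pi/2,0]$ and $\vartheta'\ge8/(17\mu)$.

For fixed $j$, the angles with even $m$ are therefore $8/(17M)$-separated, and so are those with odd $m$. Apply (2.2) to both classes, using $|g_j|\le1$ and $K+17\pi M/4\le14M$. Summing over $j$ gives the claim.

**Step 4.** Steps 1 and 3 give $\sum_{j,k}\|Pf_{jk}\|^2\le28q$. Since $Z$ is unitary,

$$
K\sum_{j\in\mathcal I}\|g_j(\Lambda)e_j-v_j\|^2\ge\sum_{j\in\mathcal I}\sum_{k<K}\Big(\operatorname{dist}(f_{jk},\mathcal K(V_0))^2-\|Pf_{jk}\|^2\Big)\ge\frac{K|\mathcal I|}{512}-28q .\qquad∎
$$

### 3.2. Construction of the hard data

**Theorem 3.2 (Final result of this section).** *For every $q\ge1$ there are deterministic data satisfying Assumption (A) such that every $q$-computable $\widehat U$ obeys*

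$$
\|U^*-\widehat U\|_{\mathbb U}\ge c\,q^{-\min\{3,(d+7)/(2d)\}} .
$$

*Proof.* Steps 1–4 treat $d\in\{2,3\}$.

**Step 1. The data.** A small number $\delta\le1/(20L)$ will be fixed in Step 4. Until then, constants do not depend on $\delta$. Set

$$
(b,r)=\Big(\frac\delta\mu,\ \lfloor\mu\rfloor\Big)\ \text{ if }d=2,\qquad (b,r)=\Big(\frac1{\delta\mu^2},\ \Big\lfloor\frac{\delta\mu^2}{20L}\Big\rfloor\Big)\ \text{ if }d=3 .
$$

For large $\mu$ we have $\mu^{-2}\le b\le\delta^2$, $b\mu\le\delta$, $5rb\le1/(4L)$ and $r\le\mu^{d-1}$.

Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$. Let the initial data and the target vanish, and put

$$
\sigma(t)=\sum_{j=1}^r\phi\Big(\frac{t-s_j}b\Big)e_j,\qquad s_j=T-\frac1{2L}+5(j-1)b .
$$

Then $\|\sigma\|_{L^2_t\dot H^2}\le C\mu^2$ and $\|\sigma\|_{C_t^{1/2}\dot H^1}\le C\mu b^{-1/2}\le C\mu^2$. So $\sigma/(C\mu^2)$ satisfies (A). The problem is linear in the data, and we normalize at the end.

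**Step 2. The leading term.** Define

$$
G(t,s)=(\beta+T-t)\cos((t-s)\Lambda)-\beta\cos((2T-t-s)\Lambda),\qquad F^0(t)=\int_0^tG(t,s)\sigma(s)\,dW(s).
$$

In (2.3), use the identity

$$2\sin\lambda(s'-t)\,\sin\lambda(s'-s)=\cos\lambda(t-s)-\cos\lambda(2s'-t-s).$$

The Lebesgue integral of the last cosine over $s'\in[t,T]$ is at most $1/\lambda$ in modulus. Together with Lemma 2.1, this gives $\|2\alpha AU^*+F^0\|_{\mathbb U}\le C/\mu$.

Let the path of $\widehat U$ lie in a space $V$ obtained by at most $q$ solves. Put $F=-2\alpha A\Pi\widehat U$ and $\mathcal E=F-F^0$. Then

$$
\|\mathcal E\|_{\mathbb U}\le8\alpha\mu^2\|\widehat U-U^*\|_{\mathbb U}+C/\mu .\tag{3.2}
$$

**Step 3. Isolating one packet.** Let $p$ be the Taylor polynomial of degree $K-1$ of $x\mapsto\cos(2b\sqrt x)$. On $[0,4\mu^2]$ its error is at most $1/(2K)!\le b$. Define

$$
\mathcal DF(t)=F(t+2b)-2p(A)F(t)+F(t-2b).
$$

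This vector belongs to $\mathcal P_K\Pi V$.

Let $t\in(s_j-b,s_j)$. The pulses with index below $j$ end before $t-2b$. Pulse $j$ lies between $t$ and $t+2b$, and later pulses have not begun by $t+2b$.

If $p(A)$ is replaced by $\cos(2b\Lambda)$, the operator $\mathcal D$ annihilates both cosines in $G$. The weight $\beta+T-t$ varies by $O(b)$. So the earlier pulses enter $\mathcal DF^0(t)$ through a kernel of norm at most $Cb$ on $H$.

For $s$ in pulse $j$, we have $\|G(t+2b,s)-G(s_j,s_j)\|\le Cb\mu\le C\delta$ on $H$. Itô's isometry now gives

$$
\mathcal DF^0(t)=\sqrt b\,\zeta_j\big[(\beta+T-s_j)e_j-\beta g_j(\Lambda)e_j\big]+\eta_j(t),\qquad \mathbb E\|\eta_j(t)\|^2\le C\delta^2b .\tag{3.3}
$$

Here $\zeta_j=b^{-1/2}\int\phi((s-s_j)/b)\,dW(s)$ is standard normal. The function $g_j(\lambda)=\cos(2(T-s_j)\lambda)$ is admissible in Proposition 3.1.

**Step 4. Conclusion for $d=2,3$.** Let $\mathcal I=\{j:|\zeta_j|\ge1/2\}$, so that $\mathbb E|\mathcal I|\ge r/2$. For $u\in(0,b)$ and $j\in\mathcal I$, set

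$$
v_j=\frac1\beta\Big[(\beta+T-s_j)e_j-\frac{\mathcal DF(s_j-u)}{\sqrt b\,\zeta_j}\Big]\in\mathcal P_K\Pi V .
$$

By (3.3),

$$g_j(\Lambda)e_j-v_j=\frac{(\mathcal{DE}+\eta_j)(s_j-u)}{\beta\sqrt b\,\zeta_j}.$$

Apply Proposition 3.1 to each sample and take expectations. If $q\le2^{-16}rK$, we obtain

$$
\sum_{j=1}^r\mathbb E\|(\mathcal{DE}+\eta_j)(s_j-u)\|^2\ge\frac{\beta^2b}4\Big(\frac r{1024}-\frac{28q}K\Big)\ge2^{-13}\beta^2br .
$$

For small $\delta$, the terms $\eta_j$ can be absorbed into the right-hand side. Integrate over $u\in(0,b)$, and use that the intervals $(s_j-3b,s_j+2b)$ are disjoint. This yields

$$
\|\mathcal E\|_{\mathbb U}^2\ge c_1b^2r,\qquad\text{with $c_1$ independent of }\delta .
$$

For large $\mu$, the product $b^2r$ is at least $\delta^2/(2\mu)$ if $d=2$, and at least $1/(40L\delta\mu^2)$ if $d=3$. Fix $\delta$ small enough. Then for all large $\mu$, the last term in (3.2) is at most half of $\|\mathcal E\|_{\mathbb U}$. Hence

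$$\|\widehat U-U^*\|_{\mathbb U}\ge c\mu^{-2-(d-1)/2}.$$

After normalization the error is at least $c\mu^{-(d+7)/2}$. Since $rK\ge c\mu^d$, the condition on $q$ holds for some admissible $\mu\le Cq^{1/d}$.

**Step 5. The case $d=1$.** Take $r=1$ and $\widetilde X\equiv e_1$, and let the other data vanish. By (2.3) and Lemma 2.1,

$$
U^*(t)=\frac\beta\alpha\Lambda^{-1}\sin((T-t)\Lambda)e_1+O(\mu^{-2})\quad\text{in }\|\cdot\|_{\mathbb U}.
$$

For $T-t\in[\frac1{2L},\frac1L]$, apply Proposition 3.1 with $g_1(\lambda)=(\mu/\lambda)\sin((T-t)\lambda)$. If $q\le2^{-16}K$, the error is at least $c/\mu$. After normalization it is at least $c\mu^{-3}$, and we may take $\mu\le Cq$. ∎

**Remark 3.1 (Finite elements).** The proof uses only one property of the spectrum, namely the count in the windows (3.1) for one value of $\mu$. Finite element eigenvalues converge as $h\to0$. So for $h\le h_0(q)$ the theorem also holds for the semi-discrete problem, with solves and data norms defined by $-\Delta_h$.

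## 4. A method that attains the lower bound

The construction treats each frequency band separately. It updates the conditional expectation less often in the higher bands.

**Proposition 4.1.** *Let Assumption (A) hold and let $\mu$ be large. There is an adapted process $\widehat U$, computable with $C\mu^d$ solves, such that $\|U^*-\widehat U\|_{\mathbb U}$ is at most $C\mu^{-3}$ if $d=1$, and at most $C\mu^{-(d+7)/2}$ if $d\in\{2,3\}$.*

*Proof.* **Step 1. Low frequencies.** Compute all $\varphi_k$ with $\lambda_k\le\mu$. By (2.1) this takes $C\mu^d$ solves. Their span contains the low-frequency part of $U^*$. By Lemma 2.1 the remaining part has norm at most $C\mu^{-3}$, which settles $d=1$.

Let $d\in\{2,3\}$. The components of the data with frequencies above $\mu$ now lie in the computed space, and from here on we replace the data by them. Lemma 2.1 gives

$$\|U^*-U^0\|_{\mathbb U}\le C\mu^{-5}\le C\mu^{-(d+7)/2}.$$

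It remains to approximate $\alpha U^0=Y-\Phi$, where

$$
Y(t)=\int_{[t,T]}\Lambda^{-1}\sin((s-t)\Lambda)\widetilde X(s)\,\nu(ds),\qquad \Phi(t)=\operatorname{Im}\big(k_t(\Lambda)\,\mathfrak m(t)\big),
$$

$$
k_t(\lambda)=\lambda^{-2}\int_{[t,T]}\sin((s-t)\lambda)e^{\mathrm is\lambda}\,\nu(ds),\qquad \mathfrak m(t)=X_{2,0}+\mathrm i\Lambda X_{1,0}+\int_0^te^{-\mathrm is\Lambda}\sigma(s)\,dW(s).
$$

Choose a real $\chi\in C_c^\infty(\frac12,2)$ with $\sum_{j\ge0}\chi(2^{-j}x)^2=1$ for $x\ge1$. Put $\mu_j=2^j\mu$, $\chi_j=\chi(\Lambda/\mu_j)$ and $R_j=(A+\mu_j^2)^{-1}$.

**Step 2. The term $\Phi$.** If $4^j>\mu^{d-1}$, we drop $\chi_j^2\Phi$, whose norm is at most $C\mu_j^{-4}$.

Otherwise, divide $[0,T]$ into $r_j=\lceil4^{-j}\mu^{d-1}\rceil$ equal intervals. In $\chi_j^2\Phi$, freeze $\mathfrak m$ at the left endpoint of each interval. By Itô's isometry, the error is at most $C\mu_j^{-4}r_j^{-1/2}$.

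In both cases the error is at most $C8^{-j}\mu^{-(d+7)/2}$, which is summable in $j$.

Let $s$ be a left endpoint. By Lemma A.1, the vector $\chi_j\mathfrak m(s)$ is within $C\mu_j^{-9}$, in root mean square, of a vector

$$w_s=\sum_{k\le C\mu_j}R_j^kc_k.$$

Each $c_k$ is a combination of the initial data and an Itô integral of $\sigma$ over $[0,s]$ with a deterministic scalar weight. It therefore lies in the computed space, and Horner's rule gives $w_s$ with $C\mu_j$ solves.

Next compute the vectors $R_j^kw_s$, $k\le C\mu_j$, and their complex conjugates. The function $\lambda^2k_t(\lambda)$ is a superposition of bounded mass of exponentials $e^{\mathrm is'\lambda}$ with $|s'|\le2T$. By Lemma A.1 again, combinations of the computed vectors approximate $\operatorname{Im}(\chi_j^2k_t(\Lambda)\mathfrak m(s))$ within $C\mu_j^{-9}$, for every $t$.

The total cost of this step is at most $C\sum_jr_j\mu_j\le C\mu^d$.

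**Step 3. The term $Y$.** We have $Y''+AY=\widetilde X$ and $Y(T)=0$. Since all frequencies exceed $\mu$, also $\|Y''\|_{\mathbb U}\le C/\mu$.

Put $z_k=1+2\pi\mathrm ik/T$ and $f^{[k]}=\int_0^Te^{-z_kt}f(t)\,dt$. Then $f=T^{-1}\sum_kf^{[k]}e^{z_kt}$, and $\|f\|^2_{\mathbb U}$ is comparable to $\sum_k\|f^{[k]}\|^2$. With $a_0=Y(0)$ and $a_1=Y'(0)-e^{-T}Y'(T)$, integration by parts gives

$$
Y^{[k]}=(A+z_k^2)^{-1}\big(\widetilde X^{[k]}+z_ka_0+a_1\big)=\frac{a_0}{z_k}+\frac{a_1+(Y'')^{[k]}}{z_k^2}.\tag{4.1}
$$

Note that $\|\Lambda^3a_0\|+\|\Lambda^2a_1\|\le C$. Apply Lemma A.1 and Horner's rule to the bands with $\mu_j\le\mu^d$, and drop the others. With $C\mu^d$ solves we obtain $\tilde a_0,\tilde a_1$, with frequencies above $\mu$, such that

$$
\|a_0-\tilde a_0\|+\mu^{-1}\|a_1-\tilde a_1\|\le C\mu^{-5}.\tag{4.2}
$$

For $|k|\le\mu^d$, use the first formula in (4.1) with $\tilde a_0,\tilde a_1$. This takes one solve for each $k$. Of the two factors $|z_k\pm\mathrm i\lambda|$, the larger is at least $\max\{\lambda,|z_k|\}$. Hence

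$$
\sum_k\frac{|z_k|^2+\lambda^2}{|\lambda^2+z_k^2|^2}\le\sum_k\frac{2}{1+(2\pi|k|/T-\lambda)^2}\le C .
$$

By (4.2), these coefficients contribute an error of at most $C\mu^{-5}$.

For $|k|>\mu^d$, use $\tilde a_0/z_k+\tilde a_1/z_k^2$, which needs no solve. By the second formula in (4.1), the error is at most $C(\mu^{-5}+\mu^{-2d-1})\le C\mu^{-5}$. ∎

**Theorem 4.2 (Optimal rate per solve).** *Let $\alpha,\beta>0$ and $\gamma\in\mathbb R$. For all $q\ge1$,*

$$
c\,q^{-p_d}\le E(q)\le C\,q^{-p_d},\qquad p_1=3,\quad p_2=\tfrac94,\quad p_3=\tfrac53 .
$$

*Proof.* The lower bound is Theorem 3.2. For large $q$, the upper bound is Proposition 4.1 with $\mu=cq^{1/d}$. For bounded $q$, take $\widehat U=0$ and use $\alpha\|U^*\|_{\mathbb U}^2\le2J(0)\le C$. ∎

## 5. Exact computation of gradient iterates

### 5.1. The fully discrete scheme and exact methods

In this section $\sigma$ is deterministic. Let $\mathbb V_h\subset H_0^1(D)$ be the linear finite element spaces of [1], with $L^2$-projection $\Pi_h$, Ritz projection $\mathcal R_h$ and $A_h=-\Delta_h$. Put

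$$R=\big(I+\tfrac{\tau^2}4A_h\big)^{-1},\qquad \Gamma v=\Pi_h(\gamma v).$$

Let $x_n$ be the discrete displacement at $t_n=n\tau$, and let $v_n$ be $\tau/2$ times the discrete velocity. Let $\sigma_n$ and $\tilde x_n$ be the Ritz projections of the data at $t_n$, and let $\Delta_nW=W(t_n)-W(t_{n-1})$. The midpoint scheme [1, (4.3)] can be written as

$$
\begin{aligned}
&w_n=x_n+v_n+\tfrac\tau4\big(\tau U_n+(\Gamma x_n+\sigma_n)\Delta_{n+1}W\big),\\
&x_{n+1}=2Rw_n-x_n,\qquad v_{n+1}=2Rw_n-2x_n-v_n .
\end{aligned}\tag{5.1}
$$

The discrete cost is

$$\tfrac12\,\mathbb E\Big[\tau\sum_{n<N}\big(\|x_n-\tilde x_n\|^2+\alpha\|U_n\|^2\big)+\beta\|x_N-\tilde x_N\|^2\Big].$$

Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{t_n}]$. Transposing (5.1) gives the adjoint recursion, which starts from $y_N=\beta(x_N-\tilde x_N)$ and $y'_N=0$:

$$
\begin{aligned}
&p_n=2R(y_{n+1}+y'_{n+1}),\qquad y_n'=\mathbb E_n[p_n-y'_{n+1}],\\
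&y_n=\mathbb E_n\big[p_n+\tfrac\tau4\Delta_{n+1}W\,\Gamma p_n-y_{n+1}-2y'_{n+1}\big]+\tau(x_n-\tilde x_n).
\end{aligned}\tag{5.2}
$$

The gradient is $\alpha U_n+\frac\tau4\mathbb E_np_n$. So [1, Algorithm 5.1], started from $U^{(0)}=0$ with a fixed $\kappa>0$, reads

$$
U_n^{(j+1)}=\Big(1-\frac\alpha\kappa\Big)U_n^{(j)}-\frac\tau{4\kappa}\,\mathbb E_np_n^{(j)} .\tag{5.3}
$$

Every iterate is a polynomial in $R$, $\Gamma$ and the increments, applied to the data.

**Definition 5.1.** Consider an algorithm that receives $\Gamma$, the data vectors and the values of the increments. It learns about $A_h$ only through solves: it names any $v\in\mathbb V_h$ and receives $A_hv$, or $(A_h-z)^{-1}v$ for a real $z$ outside the spectrum. Its other computations are unrestricted.

We call it an *exact method* if it returns the path $(U_n^{(\ell)})_{n<N}$, and remains correct when $A_h$ is replaced by any symmetric operator in some neighborhood of $A_h$.

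No span condition is imposed here. For $\gamma=0$, the artificial iterates of [1] form an exact method.

**Lemma 5.1.** *Suppose an exact method uses $q$ solves on some input. Then there is a subspace $\mathbb S$ with $\dim\mathbb S\le q$ and the following property. For every $u\perp\mathbb S$ and $s\in\mathbb R$, the path for this input is unchanged when $R$ is replaced by $R_s=R+s\,u\otimes u$.*

*Proof.* Each solve reveals one pair $(y,A_hy)$. Equivalently, it reveals the value of $R$ at $y+\frac{\tau^2}4A_hy$. Let $\mathbb S$ be the span of these $q$ vectors.

For small $s$, the operator $R_s$ comes from a symmetric operator near $A_h$ that gives the same answers to all the solves. So the algorithm returns the same path, and that path is correct. The path is a polynomial in $s$, hence constant for all $s$. ∎

### 5.2. Constant noise coefficient

Put $Q=\ell N(N+1)+N-1$.

**Proposition 5.2 (Implementable schemes).**

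1. *For $\gamma=0$ there is an exact method with $Q$ solves.*
2. *For every $\gamma\in\mathbb R$ there is an exact method with $2\ell N^2$ solves. Apart from these, it uses $O(\ell N^3)$ vector updates and a number of scalar operations that is polynomial in $\ell,N$ and independent of $h$.*

*Proof.* **Step 1. Additive noise.** By linearity, we may treat the deterministic data and each vector $\xi_n=\sigma_{n-1}\Delta_nW$ separately. The deterministic part takes $2\ell N$ solves.

The vector $\xi_n$ is $\mathcal F_{t_n}$-measurable, and $\mathbb E_{n-1}\xi_n=0$. So its contribution to the control vanishes before time $t_n$. From then on it follows (5.1)–(5.3) without noise or conditional expectations, starting from $x_n=v_n=\frac\tau2R\xi_n$. This contribution is the difference of two consecutive artificial iterates of [1], and it takes $2\ell(N-n)+1$ solves.

Adding these counts for $1\le n\le N-1$ to $2\ell N$ gives $Q$.

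**Step 2. Multiplicative noise.** Since $\Gamma$ is a scalar, each sweep raises the degree in $R$ by at most $N$. Thus

$$
U_n^{(\ell)}=\sum_{k=0}^{2\ell N}R^kc_{n,k},\tag{5.4}
$$

where each $c_{n,k}$ is a combination of the $2N+3$ data vectors, with scalar weights independent of $R$. Given the weights, Horner's rule has the stated cost.

We find the weights by interpolation from $2\ell N+1$ scalar problems, in which $R$ is a real number. It remains to solve one such problem in polynomial time.

Let $\mathbf z_n$ list all data values, together with the states at time $t_n$ of the iterates $0,\dots,j$. Suppose that $U_n^{(0)},\dots,U_n^{(j)}$ are known deterministic linear functions of $\mathbf z_n$. This holds for $j=0$. With $\mathbf y_n=(y_n^{(j)},y_n'^{(j)})$, equations (5.1) and (5.2) take the form

$$
\mathbf z_{n+1}=(\mathsf A_n+\Delta_{n+1}W\,\mathsf C_n)\mathbf z_n,\qquad \mathbf y_n=\mathbb E_n\big[(\mathsf A'+\Delta_{n+1}W\,\mathsf C')\mathbf y_{n+1}\big]+\mathsf Q_n\mathbf z_n ,
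$$

with known deterministic matrices. Backward induction gives $\mathbf y_n=\mathsf P_n\mathbf z_n$, where

$$
\mathsf P_n=\mathsf A'\mathsf P_{n+1}\mathsf A_n+\tau\,\mathsf C'\mathsf P_{n+1}\mathsf C_n+\mathsf Q_n .\tag{5.5}
$$

Moreover $\mathbb E_n\mathbf y_{n+1}=\mathsf P_{n+1}\mathsf A_n\mathbf z_n$. By (5.3), $U_n^{(j+1)}$ is again a known linear function of $\mathbf z_n$. All matrices have size $O(\ell+N)$, so the induction takes polynomial time. ∎

Since these are the iterates of [1, Algorithm 5.1] themselves, no sampling error is added.

**Theorem 5.3 (Exact cost of the iterates).** *Let $\beta>0$, and let $n_h$ be the number of distinct eigenvalues of $A_h$. For $\gamma=0$, and for all but finitely many other $\gamma\in\mathbb R$, every exact method uses at least $\min\{Q,n_h\}$ solves on Lebesgue-almost every input. In particular, if $\gamma=0$ and $n_h\ge Q$, the optimal number is exactly $Q$.*

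*Proof.* **Step 1. Vectors that lie in $\mathbb S$.** Using (5.4), define the intermediate vectors of Horner's rule:

$$
H_{n,i}=\sum_{k\ge i}R^{k-i}c_{n,k},\qquad\text{so that}\quad H_{n,i-1}=RH_{n,i}+c_{n,i-1}.
$$

Let $u\perp\mathbb S$ be a unit vector. Suppose that $\langle H_{n,i},u\rangle\ne0$ for some $i\ge1$, and take the largest such $i$. After $R$ is replaced by $R_s$, the output $H_{n,0}$ has leading term $s^i\langle H_{n,i},u\rangle u$. This contradicts Lemma 5.1. Hence $H_{n,i}\in\mathbb S$ for all $n$ and all $i\ge1$.

**Step 2. Degrees for $\gamma=0$.** Take $v_0=0$ and a zero target, and write $\xi_0=x_0$. By Step 1 of the previous proof,

$$U_n^{(\ell)}=\sum_{k\le n}G_{nk}(R)\xi_k$$

with scalar polynomials $G_{nk}$.

Consider one iteration for the contribution of $\xi_n$. Suppose that $w_n$ has exact degree $k$ in $R$, and that $x_n$, $v_n$ and all controls have degree at most $k$. By (5.1), $x_i$ has exact degree $k+i-n$ for $i>n$. By (5.2) and $\beta>0$, both $p_i$ and the new control at time $t_i$, $i\ge n$, have exact degree $k+(N-n)+(N-i)$. So the hypothesis holds in the next iteration, with $k+2(N-n)$ in place of $k$.

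Initially $k=0$ if $n=0$, and $k=1$ otherwise. Therefore $D_n=\deg G_{nn}$ satisfies

$$
D_0=2\ell N,\qquad D_n=2\ell(N-n)+1\quad(1\le n<N),\qquad \sum_{n<N}D_n=Q .
$$

**Step 3. Independence.** Divide $\min\{Q,n_h\}$ eigenvectors with distinct eigenvalues into groups of sizes $k_n\le D_n$. Choose the input so that $\xi_n$ is the sum of the eigenvectors in group $n$.

Consider the vectors $H_{n,i}$ with $D_n-k_n<i\le D_n$. They have no component in later groups. Their components in group $n$ are $\pi(R)\xi_n$, with polynomials $\pi$ of degrees $0,\dots,k_n-1$. By Vandermonde's determinant and block triangularity, these $\min\{Q,n_h\}$ vectors are independent.

Their Gram determinant is a polynomial in $\gamma$, the data and the increments. We have shown that it is nonzero at a point with $\gamma=0$. So for $\gamma=0$, and for all but finitely many other $\gamma$, it is nonzero for almost every input. Step 1 completes the proof. ∎

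### 5.3. Space-dependent noise coefficient

Proposition 5.2 uses that $\Gamma$ commutes with $R$. The next theorem shows that no extension to general $\gamma(x)$ can have a number of solves that is polynomial in $N$, uniformly in $h$.

**Theorem 5.4 (Exponential cost).** *Let $\beta>0$ and $0\ne\psi\in C_c^\infty(D)$. There is a residual set of $\gamma\in C^\infty(\overline D)$ with the following property. For every $N\ge2$ and all $h\le h_0(N,\gamma,\psi)$, every exact method for $U^{(1)}$ uses at least $2^N-2$ solves on the data*

$$
X_{1,0}=-\tfrac\tau2\psi,\qquad X_{2,0}=\psi,\qquad \sigma=\widetilde X=0 .
$$

*Conversely, for every bounded $\gamma$ and all deterministic data, $\ell\,2^{N+2}$ solves suffice for $U^{(\ell)}$.*

*Proof.* **Step 1. A positive quantity determined by the output.** Put $g=\frac\tau2\mathcal R_h\psi$, so that $(x_0,v_0)=(-g,g)$. For $U=0$, equation (5.1) gives $\mathbb E(x_1,v_1)=(g,g)$, whatever $R$ is.

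Let $(\hat x_n,\hat v_n,\hat w_n)_{n\ge1}$ solve (5.1) with $U=0$, starting from $(g,g)$ at time $t_1$. The pair $(y_1,y_1')$ is the gradient, at $(x_1,v_1)$, of the quadratic cost incurred from $t_1$ onward. Hence $\zeta=\mathbb E[y_1+y_1']$ satisfies

$$
U_0^{(1)}=-\frac\tau{2\kappa}R\zeta,\qquad \langle\zeta,g\rangle=\mathbb E\Big[\tau\sum_{n=1}^{N-1}\|\hat x_n\|^2+\beta\|\hat x_N\|^2\Big].\tag{5.6}
$$

**Step 2. Vectors that lie in $\mathbb S$.** Let $u\perp\mathbb S$, and replace $R$ by $R_s$ with $s\ge0$. By Lemma 5.1, $R_s\zeta(s)$ is constant. Since $R_s\ge R>0$, the vector $\zeta(s)$ is bounded.

By (5.6), each $\hat x_n(s)$ is then bounded in mean square. It is a polynomial in $s$, so it is constant. Since $\hat v_{n+1}=\hat x_{n+1}-\hat x_n-\hat v_n$, the vectors $\hat v_n$ and $\hat w_n$ are constant as well.

Now $\hat x_{n+1}=2R_s\hat w_n-\hat x_n$ forces $\langle\hat w_n,u\rangle=0$. Thus $\hat w_n\in\mathbb S$ almost surely, for $1\le n<N$.

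**Step 3. Counting.** The vector $R\hat w_n$ is affine in each of $\Delta_2W,\dots,\Delta_{n+1}W$. By Step 2, all its coefficients lie in $R\mathbb S$. For $\epsilon\in\{0,1\}^n$, the coefficient of $\prod_k(\Delta_{k+1}W)^{\epsilon_k}$ is a positive multiple of the word

$$
R\Gamma^{\epsilon_n}\cdots R\Gamma^{\epsilon_1}g,\tag{5.7}
$$

plus a combination of shorter nonempty words. By induction, $R\mathbb S$ contains all $2^N-2$ words (5.7) with $1\le n<N$.

As $h\to0$, the contractions $R\Pi_h$ converge strongly to $(I+\frac{\tau^2}4A)^{-1}$, and $\mathcal R_h\psi\to\psi$. By Lemma A.2, the limits of the words are independent for $\gamma$ in a residual set. So the words are independent for small $h$, and $\dim\mathbb S\ge2^N-2$.

**Step 4. The upper bound.** The induction leading to (5.5) also works with operator-valued entries. It shows that the iterates are affine in each increment. It also shows that they depend on the law of the increments only through the first two moments.

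We may therefore run (5.1)–(5.3) on the binary tree with increments $\pm\sqrt\tau$, and then interpolate. Each sweep takes fewer than $2^{N+1}$ solves. ∎

## 6. Conclusion

For a positive terminal weight, the quadratic cost of artificial iterates is unavoidable for exact black-box methods on fine meshes. With deterministic data, the same order of cost covers constant multiplicative noise, while a space-dependent coefficient can force the whole binary tree. If only an accuracy $\varepsilon$ in the control is required, span methods need far fewer solves, and Theorem 4.2 gives their exact order.

Our lower bounds do not cover $\beta=0$, approximate methods outside the span model, or approximate evaluation for space-dependent $\gamma$. The threshold $h_0$ in Theorem 5.4 is not quantified.

## Appendix A. Technical results

**Lemma A.1.** *Let $\psi\in C_c^\infty(0,\infty)$. There is $C=C(\psi,T)$ with the following property. For $\mu\ge1$ and $|t|\le2T$ there is a polynomial $p_t$ of degree at most $C\mu$, with coefficients continuous in $t$, such that*

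$$
\sup_{\lambda>0}\big|\psi(\lambda/\mu)e^{\mathrm it\lambda}-p_t\big((\lambda^2+\mu^2)^{-1}\big)\big|\le C\mu^{-10}.
$$

*Proof.* Substitute $\lambda=\mu|\tan(\vartheta/2)|$. This gives a smooth, even, periodic function of $\vartheta$. Its $k$-th cosine coefficient is a constant times the sum of the two integrals

$$
\int_0^\pi\psi\big(\tan\tfrac\vartheta2\big)\exp\Big(\mathrm ik\big(\pm\vartheta+\tfrac{t\mu}k\tan\tfrac\vartheta2\big)\Big)\,d\vartheta .
$$

Let $k\ge C\mu$. On the support of the integrand, the phase in the inner parentheses has derivative at least $1/2$ in modulus, and its higher derivatives are bounded. Eleven integrations by parts bound the coefficient by $Ck^{-11}$.

Truncate the series at $C\mu$. The result is a polynomial in $\cos\vartheta=2\mu^2(\lambda^2+\mu^2)^{-1}-1$. ∎

**Lemma A.2.** *Let $0\ne\psi\in C_c^\infty(D)$. There is a residual set of $\gamma\in C^\infty(\overline D)$ such that, for every $N\ge2$ and $R=(I+\frac{T^2}{4N^2}A)^{-1}$, the words*

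$$R\gamma^{\epsilon_n}\cdots R\gamma^{\epsilon_1}\psi,\qquad 1\le n<N,\quad \epsilon\in\{0,1\}^n,$$

*are linearly independent.*

*Proof.* **Step 1. A rough coefficient.** Fix $N$. Enumerate the rationals as $a_1,a_2,\dots$, and put $\gamma_*(x)=\sum_k2^{-k}\mathbf 1_{\{x_1>a_k\}}$. On no ball does $\gamma_*$ agree almost everywhere with a continuous function. Consequently, if $f$ and $g$ are continuous and $f+\gamma_*g=0$, then $g=0$.

All words are continuous, because $R$ maps $L^2$ into $H^2\subset C(\overline D)$ for $d\le3$.

Let $\mathcal W_n$ consist of the functions $R^{-k}\psi$, $k\ge0$, and the words in $\gamma_*$ of lengths $1,\dots,n$. We regard $\psi$ as the word of length zero. The family $\mathcal W_0$ is independent: the Fourier transform shows that no nonzero polynomial in $\Delta$ annihilates a nonzero compactly supported function.

Suppose that $\mathcal W_n$ is independent. A relation in $\mathcal W_{n+1}$ has the form

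$$\pi(R^{-1})\psi+Rf+R\gamma_*g=0,$$

where $\pi$ is a polynomial and $f,g$ are combinations of words of lengths $0,\dots,n$. Applying $R^{-1}$ gives

$$R^{-1}\pi(R^{-1})\psi+f+\gamma_*g=0.$$

Hence $g=0$, and the coefficients of $g$ vanish by the induction hypothesis. What remains is a relation among distinct members of $\mathcal W_n$, so it is trivial too.

**Step 2. Smooth coefficients.** The Gram determinant of the words is a continuous polynomial in $\gamma\in L^\infty(D)$, and it is nonzero at $\gamma_*$. Mollifications of $\gamma_*$ converge boundedly almost everywhere, so the corresponding words converge in $L^2$. The determinant is therefore nonzero at some smooth $\gamma_1$.

On each line through $\gamma_1$ the determinant has finitely many zeros. So it is nonzero on an open dense subset of $C^\infty(\overline D)$. Intersecting these sets over $N$ completes the proof. ∎
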